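# Exact Agnostic Sample Compression for Regression with Finite-Precision Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact agnostic sample compression for $\ell_p$ regression, $p\in(1,\infty)$, on samples of $m$ examples whose labels lie on a grid of $n$ equally spaced values. We show that the optimal size is governed by whether $p$ is an integer.

For integer $p$, every class of finite pseudo-dimension has an exact scheme of size $O(\log(mn))$, and linear regression in $\mathbb R^d$ has one of size $O(d\log(mn))$. For every non-integer $p$, even fitting a constant requires essentially the whole histogram of the labels: the optimal size is $(1+o(1))\,n\log_2(m/n)$ whenever $n\le m^{1-\delta}$. With labels of $\log_2 m$ bits, the size is $\Theta(\log m)$ in the first case and $\Omega(m/\sqrt{\log m})$ in the second.

The lower bound holds for each individual exponent and uses no transcendence theory. It combines a correlation inequality for Gaussians on lattices with a covering argument on the line.

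## 1 Introduction

A sample compression scheme describes a hypothesis by a few training examples and a few extra bits [11]. In agnostic regression, the scheme is *exact* if the empirical loss of this hypothesis never exceeds that of any function in the class. Attias, Hanneke, Kontorovich and Sadigurschi [2] showed that $\ell_p$ linear regression has an exact scheme of bounded size precisely when $p\in\{1,\infty\}$.

Two impossibility proofs are known for the other exponents, and they are of different strength. For $p=2$, David, Moran and Yehudayoff [7] show that the size must exceed $m/2$. Their labels are linearly independent over $\mathbb Q$, so they cannot be written with finitely many digits. For general $p\in(1,\infty)$, the proof in [2] uses only two labels, but gives a bound of order $\log m$. A remark there suggests that $\Omega(m)$ should hold for all these exponents. This leads us to ask:

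> *How far can a regression sample be compressed exactly when its labels have finite precision?*

The answer separates exponents that the known bounds treat alike.

**Main results.** Let the labels take $n$ equally spaced values, so that $B$-bit labels correspond to $n=2^B$. The instances are arbitrary. Table 1 lists the bounds.

We begin with integer $p\ge2$. Every class of finite pseudo-dimension then has an exact scheme of size $O(\log(mn))$ (Theorem 3), and for linear regression the size is $O(d\log(mn))$ (Theorem 5). For zero-dimensional regression, that is, fitting a constant, the optimal size is $\Theta(\min\{m,\log(mn)\})$ (Theorem 6). The linear lower bound for least squares therefore needs labels of $\Omega(m)$ bits. With that much precision it holds for every $p\in(1,\infty)$, as suggested in [2].

Our main result is that the savings disappear at every non-integer $p$. One can always transmit the histogram of the labels, using about $n\log_2(m/n)$ bits. For $n\le m^{1-\delta}$ this is optimal, including the leading constant (Theorem 7). For $n\ge m$, the size is within a factor $O(\sqrt{\log m})$ of keeping the entire sample. We do not know whether this last factor is necessary.

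For a fixed number of labels we find the asymptotics for every exponent (Theorem 8). The optimal size for fitting a constant is
$$(\min\{n,p\}+o(1))\log_2m\ \text{ for integer }p,\qquad (n+o(1))\log_2m\ \text{ otherwise.}$$

**Related work.** Moran and Yehudayoff [12] constructed bounded schemes for VC classes, and Cai et al. [6] recently obtained near-quadratic size. Approximate schemes for regression appear in [7, 8, 2, 3, 15]. They allow an additive error in the loss, whereas we allow none.

Our upper bound builds on median aggregation [8], the point-dependent cut-offs of [2], and the minimax and sparsification argument of [12]. Our lower bounds, like those of [7, 2], compare the number of messages with the number of distinct minimizers. The new difficulty is to count these minimizers when both the labels and the exponent are prescribed.

Li, Wang and Woodruff [10] found a related dichotomy, at the *even* integers, for sketches that approximate $\|Ax\|_p$ at an arbitrary query $x$. A compression scheme has to recover only one minimizer, and here the odd integers are easy as well. Our main external tools are the Gaussian inequalities of Regev and Stephens-Davidowitz [13] and a theorem of Borwein, Erdélyi and Kós [5].

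| Problem setup | Labels | Exact compression size | Reference |
|---|---|---|---|
| Linear, $p\in\{1,\infty\}$ | real | $O(d)$ | [2] |
| Constants, $p=2$ | real | $\Omega(m)$ | [7] |
| Constants, $p\in(1,\infty)$ | $n=2$ | $\Omega(\log m)$ | [2] |
| Pseudo-dimension $d$, integer $p$ | any $n$ | $O(d\min\{\log m,2^{O(d)}\}\log(mn))$ | Theorem 3 |
| Linear, integer $p$ | any $n$ | $O(d\log(mn))$ | Theorem 5 |
| Constants, integer $p$ | any $n$ | $\Theta(\min\{m,\log(mn)\})$ | Theorem 6 |
| Constants, non-integer $p$ | $n\le m^{1-\delta}$ | $(1+o(1))\,n\log_2(m/n)$ | Theorem 7 |
| Constants, non-integer $p$ | $n\ge m/\sqrt{\log m}$ | $\Omega(m/\sqrt{\log m})$ | Theorem 7 |

*Table 1. Exact agnostic compression for $\ell_p$ regression. "Integer $p$" means $p\in\{2,3,\dots\}$, and $\delta>0$ is fixed.*

## 2 Preliminaries

Fix $p\in(1,\infty)$ and put $\theta=p-1$. Implied constants may depend on $p$, logarithms are base 2, and $m,n\ge2$. A *sample* $S$ is a nonempty multiset of at most $m$ examples from $\mathcal X\times[n]$, where $[n]=\{1,\dots,n\}$. Any grid of $n$ equally spaced labels reduces to $[n]$ by an affine change of scale. The empirical loss of $f:\mathcal X\to\mathbb R$ is
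$$L_p(f,S)=\frac1{|S|}\sum_{(x,y)\in S}|f(x)-y|^p .$$

**Exact sample compression schemes.** A compression map $\kappa$ sends $S$ to a *message*, which consists of a sub-multiset of $S$ and a bit string. The size of a message is its number of examples plus its number of bits. A reconstruction map $\rho$ sends messages to functions $\mathcal X\to\mathbb R$. The pair is an *exact scheme* for a nonempty class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ if
$$L_p(\rho(\kappa(S)),S)\le\inf_{f\in\mathcal F}L_p(f,S)\quad\text{for every sample }S.$$
Both maps may depend on $\mathcal F,p,m,n$. As in [7, 2], the output need not belong to $\mathcal F$, and the maps need not be efficient.

Let $K_p(\mathcal F;m,n)$ be the least worst-case size of an exact scheme. We write $K_p(m,n)$ for zero-dimensional regression, where $\mathcal X$ is a single point and $\mathcal F=\mathbb R$.

**The $\ell_p$-mean.** Let $\phi(z)=\operatorname{sgn}(z)|z|^\theta$. If label $j$ occurs $u_j$ times, the best constant is the unique zero of the strictly increasing function
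$$t\mapsto\sum_{j=1}^nu_j\,\phi(t-j).\tag{1}$$
We call this zero the *$\ell_p$-mean* of the labels. Let $R_p(m,n)$ be the number of distinct $\ell_p$-means of nonempty multisets of at most $m$ labels from $[n]$. Sending the index of the mean gives
$$K_p(m,n)\le\lceil\log R_p(m,n)\rceil\le\Big\lceil\log\binom{m+n}{n}\Big\rceil.\tag{2}$$
The counting argument of [7, 2] gives a converse.

**Lemma 1.** *Suppose that multisets of at most $m$ labels, taken from a fixed set of $D$ labels in $[n]$, have $R$ distinct $\ell_p$-means. If $\mathcal F$ realizes every vector of $[1,n]^q$ on some $q$ instances, then*
$$K_p(\mathcal F;qm,n)\ge q(\log R-D)-1 .$$

*Proof.* Place one such multiset at each of the $q$ instances. An exact scheme must output the $\ell_p$-mean at each of them, so it uses at least $R^q$ messages. There are $qD$ possible examples. The number of messages of size at most $K$ is therefore at most
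$$\sum_{a\ge0}\binom{a+qD-1}{a}2^{K-a+1}=2^{K+1+qD}.\qquad\blacksquare$$

**Remark 2.** We treat the retained examples as a multiset, as in the lower bound of [2]. If they may be ordered and repeated freely, there are at most $(n+3)^K$ zero-dimensional messages of size at most $K$. Our zero-dimensional lower bounds then lose at most a factor $\log(n+3)$, and the exponential separation at $n=m$ remains.

**Complexity measure.** The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the VC dimension of the family of sets $\{(x,r):f(x)\ge r\}$, $f\in\mathcal F$.

## 3 Exact Compression for Real-Valued Function Classes with Integer $p$

**Theorem 3 (Logarithmic exact compression).** *Let $p\ge2$ be an integer and let $\operatorname{Pdim}(\mathcal F)\le d$, where $d\ge1$. Then*
$$K_p(\mathcal F;m,n)=O\big(d\cdot\min\{\log m,\,2^{O(d)}\}\cdot\log(mn)\big).$$

We may assume that $\mathcal F$ is a compact subset of $[1,n]^{\mathcal X}$. To arrange this, clip every function to $[1,n]$ and take the pointwise closure. The infimum of the loss does not increase. Neither does the pseudo-dimension: after slightly lowering the thresholds of a shattered set, all the inequalities are strict, and functions of the original class realize the same patterns.

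Given intervals $I_x$, say that $f$ *fits* a set $T$ of instances if $f(x)\in I_x$ for all $x\in T$. Let $f_T$ be the first function that fits $T$ in a fixed well-ordering of $\mathcal F$. The next lemma adapts the argument of [12] and is proved in Appendix A.

**Lemma 4 (Fitting intervals).** *There are integers $\ell=O(d)$ and $N=O(\min\{\log m,2^{O(d)}\})$ with the following property. Let $X$ be a set of at most $m$ instances, each with a closed interval $I_x$. Suppose that every subset of $X$ of size at most $\ell$ is fitted by a function in $\mathcal F$. Then there are such subsets $T_1,\dots,T_N$ for which $\operatorname{Median}(f_{T_1},\dots,f_{T_N})$ fits $X$.*

**Proof overview.** At each instance we subtract the loss that no function can avoid. We approximate the remaining loss within a factor $1+1/m$, and then predict optimally at the instance where it is largest. That correction removes at least a $1/m$ fraction and makes the scheme exact. The remaining loss can be arbitrarily small, so we convey its scale through retained instances. Integrality of $p$ is used to describe the loss at one instance with few bits.

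Let $X$ be the set of instances in $S$, and let $q=|X|\le m$. For $x\in X$, let $\mu_x$ be the $\ell_p$-mean of the labels at $x$. Define
$$P_x(v)=\sum_{y:(x,y)\in S}|v-y|^p,\qquad e_x(v)=P_x(v)-P_x(\mu_x),\qquad I_x(\lambda)=\{v:e_x(v)\le\lambda\},$$
where the sum counts multiplicities. The function $P_x$ is strictly convex, and $I_x(\lambda)$ is a compact interval for $\lambda\ge0$. A function $h$ is a valid output exactly when
$$\sum_{x\in X}e_x(h(x))\le G:=\min_{f\in\mathcal F}\sum_{x\in X}e_x(f(x)).$$

Call $(-\infty,1],[1,2],\dots,[n,\infty)$ the *cells*. On each cell, $P_x$ is a polynomial of degree at most $p$ with integer coefficients of absolute value at most $m(2n)^p$. A cell together with this polynomial is a *piece* of $P_x$. A piece takes $O(\log(mn))$ bits.

> **Algorithm 1: Exact agnostic compression for integer $p$**
>
> 1. *Find the scale.* Let $\lambda^\star=\max_{T\subseteq X,\,1\le|T|\le\ell}\ \min_{f\in\mathcal F}\ \max_{x\in T}e_x(f(x))$, and let $T^\star$ attain the outer maximum.
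> 2. *Set the cut-offs.* If $q\lambda^\star\le G$, put $a_x=m^2$ for all $x$. Otherwise let $f^\star$ attain $G$, and put $a_x=\lceil m^2e_x(f^\star(x))/\lambda^\star\rceil$. Set $\lambda_x=a_x\lambda^\star/m^2$.
> 3. *Fit.* Apply Lemma 4 to the intervals $I_x(\lambda_x)$. This gives $T_1,\dots,T_N$ and a median $h_0$.
> 4. *Correct.* Let $x_0\in X$ maximize $e_x(h_0(x))$. Let $h$ equal $\mu_{x_0}$ at $x_0$ and $h_0$ elsewhere.
>
> **Compression:** Retain one example for each $x\in T^\star\cup T_1\cup\dots\cup T_N\cup\{x_0\}$. Following a fixed order on $\mathcal X$, record for each such $x$ which of these sets contain it, the integer $a_x$, and pieces of $P_x$ containing $\mu_x$ and the endpoints of $I_x(\lambda^\star)$ and $I_x(\lambda_x)$.
>
> **Reconstruction:** Recover $\lambda^\star$, then the intervals $I_x(\lambda_x)$ at the retained instances, and then $h$.

*Proof of Theorem 3.*

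*Compression correctness.* In the first case of Step 2, the hypothesis of Lemma 4 holds by the definition of $\lambda^\star$, and $\sum_x\lambda_x=q\lambda^\star\le G$.

In the second case we have $\lambda^\star\le G<q\lambda^\star$. Hence $\lambda^\star>0$ and $a_x\le m^3$. The function $f^\star$ fits all the intervals, and
$$\sum_x\lambda_x\le G+q\lambda^\star/m^2\le(1+1/m)G.$$
In both cases,
$$\sum_xe_x(h(x))\le\Big(1-\frac1q\Big)\sum_xe_x(h_0(x))\le\Big(1-\frac1m\Big)\Big(1+\frac1m\Big)G\le G .$$

*Reconstruction.* The piece containing $\mu_x$ determines $\mu_x$ and $P_x(\mu_x)$. Given another piece and any $\lambda\ge0$, the decoder can solve $P_x(v)=P_x(\mu_x)+\lambda$ in that cell, on either side of $\mu_x$. It can thus tell whether a given endpoint of $I_x(\lambda)$ lies in the cell, and find the endpoint if it does.

Let $J$ be the set of $\lambda\ge0$ for which all endpoints of the intervals $I_x(\lambda)$, $x\in T^\star$, lie in the cells recorded for $I_x(\lambda^\star)$. The decoder knows $J$, and $\lambda^\star\in J$. By the choice of $T^\star$, the number $\lambda^\star$ is the least $\lambda\in J$ for which some $f\in\mathcal F$ satisfies $f(x)\in I_x(\lambda)$ on $T^\star$. So the decoder recovers $\lambda^\star$ exactly. It then obtains the retained intervals $I_x(\lambda_x)$, the functions $f_{T_i}$, and $h$.

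*Compression size.* At most $\ell(N+1)+1=O(dN)$ examples are retained. Each has a record of $O(N+\log(mn))=O(\log(mn))$ bits. $\blacksquare$

## 4 Exact Compression for Linear Regression

Let $\mathcal F_d$ be the class of affine functions on $\mathbb R^d$. We first sharpen the bound for integer $p$, and then prove the lower bound for all other exponents.

### 4.1 Exact Compression for Integer $p$

**Theorem 5 (Linear regression).** *For integer $p\ge2$ and $d\ge1$, we have $K_p(\mathcal F_d;m,n)=O(d\log(mn))$.*

*Proof.* Run Algorithm 1 on $\mathcal F_d$ itself, without clipping, and take $\ell=d+2$. The minima exist because the restrictions of $\mathcal F_d$ to a finite set form a linear space and each $e_x$ is coercive.

Only Step 3 changes. Each condition $f(x)\in I_x(\lambda_x)$ defines a slab in the parameter space $\mathbb R^{d+1}$. Every $d+2$ of these slabs intersect, so all of them do, by Helly's theorem. Let $h_0$ be the point of least Euclidean norm in the intersection. By the optimality conditions and Carathéodory's theorem for cones, $h_0$ is also the least-norm point of some $d+1$ or fewer slabs. Use their instances in place of $T_1,\dots,T_N$.

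At most $2d+4$ examples are retained, each with $O(\log(mn))$ bits. $\blacksquare$

**Theorem 6 (Optimal size for constants).** *For integer $p\ge2$, we have $K_p(m,n)=\Theta(\min\{m,\log(mn)\})$. The lower bound holds for every $p\in(1,\infty)$.*

*Proof.*

*Upper bound.* Keeping the whole sample gives size $m$. On a unit interval containing the mean, (1) equals $\sum_j\pm u_j(t-j)^{p-1}$, with signs that depend only on the interval. This polynomial is determined by the $p$ integers $\sum_j\pm u_jj^i$, $0\le i<p$, whose absolute values are at most $mn^i$. Therefore
$$R_p(m,n)\le(3m)^p\,n^{1+p(p-1)/2},\tag{3}$$
and (2) applies.

*Lower bound.* Clearly $K_p\ge1$. As observed in [2], multisets of exactly $m$ labels from $\{1,2\}$ have $m+1$ distinct means. Lemma 1 gives $K_p\ge\log(m+1)-3$.

For the dependence on $n$, shift the labels to $\{0,\dots,n-1\}$ and put $A=\lceil3^{p+1}\rceil+2$. Let $r\ge1$ satisfy $6r\le m$ and $4A^r\le n-1$. For $c\in\{0,1,2,3\}^r$, form a multiset as follows. For each $i\in[r]$, take $c_i$ copies of $A^i$ and $3-c_i$ copies of $0$. Then add $3r$ copies of $4A^r$. The mean lies in $[2A^r,3A^r]$.

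If $c\ne c'$ gave the same mean $t$, then by the mean value theorem
$$0=\sum_i(c_i-c_i')\big(t^\theta-(t-A^i)^\theta\big)=\theta\sum_i(c_i-c_i')\,\zeta_i^{\theta-1}A^i,\qquad\zeta_i\in[A^r,3A^r].$$
The numbers $\zeta_i^{\theta-1}$ are within a factor $3^p$ of each other. Since $3^{p+1}<A-1$, the last nonzero term exceeds all the others together in absolute value. This is a contradiction.

We have found $4^r$ means on $r+2$ labels, so Lemma 1 gives $K_p\ge r-3$. The three lower bounds together prove the claim. $\blacksquare$

### 4.2 The Histogram Is Essentially Optimal for Non-Integer $p$

**Theorem 7 (Non-integer exponents).** *Let $p>1$ be a non-integer and let $\varepsilon\in(0,1)$. There is $C=C(p,\varepsilon)$ such that, whenever $m\ge Cn\sqrt{\log m}$, both $\log R_p(m,n)$ and $K_p(m,n)$ are at least*
$$(1-\varepsilon)\,n\log\frac{m}{n\sqrt{\log m}} .$$

Together with (2) and monotonicity in $n$, this gives, as $m\to\infty$,
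$$K_p(m,n)=\begin{cases}(1+o(1))\,n\log(m/n),& n\le m^{1-\delta},\\ \Theta(n\log(m/n)),& n\le m/\log m,\\ \Omega(m/\sqrt{\log m}),& n\ge m/\sqrt{\log m}.\end{cases}$$

**Theorem 8 (A fixed number of labels).** *For every $p\in(1,\infty)$ and $n\ge2$,*
$$\lim_{m\to\infty}\frac{K_p(m,n)}{\log m}=\lim_{m\to\infty}\frac{\log R_p(m,n)}{\log m}=\begin{cases}\min\{n,p\},&p\in\mathbb N,\\ n,&p\notin\mathbb N.\end{cases}$$

**Corollary 9 (The dichotomy).** *Let $p\in(1,\infty)$ and $m\to\infty$.*

1. *Fix a class of finite pseudo-dimension whose values at some instance cover $[0,1]$. Let the labels be $m$ equally spaced points of $[0,1]$. The optimal exact size is $\Theta(\log m)$ for integer $p$, and $\Omega(m/\sqrt{\log m})$ otherwise.*
2. *Let $d\ge1$ and $d,n\le m^{1/3}$. Then $K_p(\mathcal F_d;m,n)$ is $\Theta(d\log m)$ for integer $p$, and $\Omega(dn\log m)$ otherwise.*

*Proof.* The upper bounds are Theorems 3 and 5. For the lower bounds, apply Lemma 1. In the first part use one instance. In the second use $d+1$ affinely independent instances, with at most $\lfloor m/(d+1)\rfloor$ examples at each. Count means on two labels when $p$ is an integer, and by Theorem 7 otherwise. $\blacksquare$

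**Proof overview.** If two histograms have the same mean $t$, their difference is an integer relation among the numbers $\phi(t-j)$. Such relations do occur: for $p=3/2$, an example is $\sqrt1+\sqrt4=\sqrt9$. Moreover, $t$ depends on the sample. We do not try to exclude relations at any particular $t$.

Instead we draw the histogram from a discrete Gaussian. Suppose that its mean usually falls on a heavy atom. Each heavy atom $t$ has a large lattice $L_t$ of relations. Since $p$ is not an integer, a nonzero relation holds at only a few values of $t$. So for most nearby atoms $t'$, the lattice $L_t\cap L_{t'}$ is a small part of $L_t$.

Now take a histogram with mean $t'$ and resample it within its coset of $L_t$. The mean stays close to $t'$, but it rarely stays equal to $t'$. Thus a typical heavy atom is surrounded by far more probability than it carries. The surrounding intervals have small overlap, which gives a contradiction.

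### 4.3 Random Monotone Functions Have Many Distinct Zeros

Fix $k\ge1$ and $s\ge8$. Put $\gamma(x)=\exp(-\pi\|x\|_2^2/s^2)$, and let $\gamma(E)=\sum_{x\in E}\gamma(x)$ for $E\subseteq\mathbb Z^k$. Let $V=\gamma(\mathbb Z^k)$, and let $g\in\mathbb Z^k$ have the distribution $\gamma/V$. Poisson summation gives the standard bounds (see [4])
$$s^k\le V\le(2s)^k,\qquad\mathbb P\big(\langle a,g\rangle\ge r\big)\le\exp\Big(-\frac{\pi r^2}{s^2\|a\|_2^2}\Big)\quad(a\ne0,\ r\ge0).\tag{4}$$

We need two further inequalities. Appendix A recalls their short proof, which applies to subgroups of any rank.

**Lemma 10 (Regev and Stephens-Davidowitz [13]).** *Let $M,M'\subseteq L$ be subgroups of $\mathbb Z^k$, and let $x\in\mathbb Z^k$. Then*
$$\frac{\gamma(M+x)}{\gamma(L+x)}\le\frac{\gamma(M)}{\gamma(L)},\tag{5}$$
$$\frac{\gamma(M\cap M')}{\gamma(L)}\ge\frac{\gamma(M)}{\gamma(L)}\cdot\frac{\gamma(M')}{\gamma(L)}.\tag{6}$$

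Let $I$ be an interval and let $\sigma:I\to\mathbb R$ be strictly increasing. Call $F:I\to\mathbb R$ *regular* if it has a zero in $I$ and
$$1\le\frac{F(t)-F(t')}{\sigma(t)-\sigma(t')}\le\frac43\quad\text{for all distinct }t,t'\in I.$$
The zero of a regular function is unique. For $w\in\mathbb Z^k$, write
$$\Phi_w(t)=\sum_{j=1}^kw_j\,\phi(t-j).$$

**Lemma 11 (Many distinct zeros).** *Let $F=\Psi+\Phi_g$, where $\Psi$ is a random function on $I$ that has finitely many possible outcomes and is independent of $g$. Suppose that for some integer $Z\ge1$:*

- *(a) $\Phi_w$ has fewer than $Z$ zeros in $I$ whenever $0<\|w\|_\infty\le ks^2$;*
- *(b) $\mathbb P(F\text{ is not regular})\le1/V$;*
- *(c) $\mathbb P(F(t)=0)\le1/(512Z)$ for every $t\in I$.*

*Put $Q=68Z\log(2V)$. Then, on any event of probability at least $7/8$, the regular outcomes of $F$ have at least $V/(8Q^Z)$ distinct zeros.*

*Proof.* For $E\subseteq I$, let $\nu(E)$ be the probability that $F$ is regular and its zero lies in $E$. Call $t$ *heavy* if $\nu(\{t\})>2Q^Z/V$.

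We will show that the heavy points have total mass at most $1/2$. This suffices. Since $V\ge8$, there is then probability at least $7/8-1/8-1/2=1/4$ that the given event occurs and $F$ is regular with a zero that is not heavy. Each such zero has mass at most $2Q^Z/V$.

Define
$$L_t=\{w\in\mathbb Z^k:\Phi_w(t)=0\},\qquad\operatorname{dist}(t,t')=|\sigma(t)-\sigma(t')|,$$
and let $B(t,r)$ be the closed ball for this distance. Say that $t'$ is *aligned with* $t$ if $\gamma(L_t\cap L_{t'})\ge\gamma(L_t)/Q$.

*Step 1: fewer than $Z$ points are aligned with a heavy point $t$.* Given $\Psi$, the values of $g$ with $F(t)=0$ form a coset of $L_t$ or the empty set. By (5) with $L=\mathbb Z^k$, we get $\nu(\{t\})\le\gamma(L_t)/V$. Hence $\gamma(L_t)>2Q^Z$.

If distinct points $t_1,\dots,t_Z$ were aligned with $t$, repeated use of (6) inside $L_t$ would give
$$\gamma(L_t\cap L_{t_1}\cap\dots\cap L_{t_Z})\ge\gamma(L_t)\,Q^{-Z}>2 .$$
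The zero vector contributes $1$. By (4), the vectors with $\|w\|_\infty>ks^2$ contribute at most $(2s)^k\cdot2k\,e^{-\pi k^2s^2}\le1$. So the intersection contains a vector $w$ with $0<\|w\|_\infty\le ks^2$, contrary to (a).

*Step 2: if $t'$ is not aligned with $t$, then*
$$\nu(\{t'\})\le\frac1Q\Big(\nu\big(B(t',\tfrac13\operatorname{dist}(t,t'))\big)+\frac1V\Big).\tag{7}$$
Condition on $\Psi$. Consider a coset $v+L_t$ such that $F_v=\Psi+\Phi_v$ is regular and vanishes at $t'$. The vectors of this coset whose functions vanish at $t'$ form the set $v+(L_t\cap L_{t'})$. By (5), they carry at most a $1/Q$ fraction of the probability of the coset.

Let $u\in v+L_t$, and suppose that $F_u=\Psi+\Phi_u$ is regular with zero $z$. Since $F_u(t)=F_v(t)$, there are $a,b\in[1,4/3]$ with
$$a\,(\sigma(t)-\sigma(z))=b\,(\sigma(t)-\sigma(t')).$$
It follows that
$$\operatorname{dist}(z,t')=|1-b/a|\operatorname{dist}(t,t')\le\tfrac13\operatorname{dist}(t,t').$$
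So every function from the coset is either irregular or has its zero in the ball of (7). Sum over all such cosets, average over $\Psi$, and use (b). This proves (7).

*Step 3: covering.* Partition the heavy points into the classes
$$\mathcal T_i=\{t\text{ heavy}:2^{-i-1}<\nu(\{t\})\le2^{-i}\},\qquad i\ge0.$$
There are at most $V$ heavy points and at most $\log(2V)$ nonempty classes. By (c), a nonempty class has $2^{-i}<2/(512Z)$. Summing a geometric series, the classes with at most $16Z$ points have total mass at most $16Z\cdot4/(512Z)=1/8$.

Now consider a class with more than $16Z$ points. For each of its points $t'$, choose the $16Z$ nearest other points of the class, breaking ties arbitrarily. Let $r(t')$ be the distance to the farthest of them. Call $t'$ *blocked* if it is aligned with all of them.

By Step 1, the class contains at most $Z|\mathcal T_i|$ ordered aligned pairs. So at most $|\mathcal T_i|/16$ of its points are blocked. Masses within a class differ by a factor of at most 2. The blocked points of all classes therefore have total mass at most $1/8$.

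If $t'$ is not blocked, then (7) gives
$$\nu(\{t'\})\le\frac1Q\Big(\nu\big(B(t',r(t')/3)\big)+\frac1V\Big).$$
Within one class, any point $z$ lies in at most $16Z$ of these balls. To see this, take the centres of the balls that contain $z$, and let $t'$ be one farthest from $z$. Every other such centre is within $2r(t')/3$ of $t'$. But fewer than $16Z$ other points of the class are at distance less than $r(t')$ from $t'$.

Summing over all classes, the unblocked points have mass at most $(16Z\log(2V)+1)/Q\le1/4$. The total heavy mass is at most $1/8+1/8+1/4=1/2$. $\blacksquare$

### 4.4 Proofs of Theorems 7 and 8

The exponent enters through condition (a). The following bounds are proved in Appendix A.

**Lemma 12 (Few zeros).** *Let $w\in\mathbb Z^k$ be nonzero.*

1. *If $\theta\notin\{0,1,\dots,k-2\}$, then $\Phi_w$ has at most $k-1$ zeros in any interval disjoint from $[k]$.*
2. *Suppose that $\theta$ is not an integer, $\|w\|_\infty\le A$ and $\beta\in(0,1)$. Then $\Phi_w$ has*
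$$O\big(\sqrt{k\log(2A)}\,\log(2k)+\log(2kA)\big)$$
*zeros in $[k/(1-\beta),\infty)$. The implied constant depends only on $\theta$ and $\beta$.*

*Proof of Theorem 8.* Let $k$ be the claimed limit, so that $2\le k\le n$. The upper bounds follow from (2) and (3). By Lemma 1, it remains to show that $R_p(m,n)\ge m^{k-o(1)}$.

Take $H=\lfloor m/(2k)\rfloor$, $s=H/\log m$ and $I=[1,k]$. Let $\Psi(t)=H\sum_{j\le k}\phi(t-j)$ and $\sigma=\frac67\Psi$. Let $\mathcal E$ be the event $\|g\|_\infty\le H/7$.

On $\mathcal E$, the function $F$ is (1) for a histogram with entries in $[6H/7,8H/7]$ and total at most $m$. Each $\phi(t-j)$ is increasing, so $F$ is regular. We check the conditions of Lemma 11 for large $m$, with $Z=k^2$.

- (a) Apply Lemma 12(1) on each open unit interval. A nonzero $w$ gives at most $(k-1)^2+k<k^2$ zeros in $I$.
- (b) By (4), $\mathbb P(\mathcal E^c)\le2k\exp(-\pi\log^2m/49)\le1/V$.
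- (c) For each $t$, some $\phi(t-j)$ is nonzero. Conditioning on the other coordinates of $g$ gives $\mathbb P(F(t)=0)\le1/s\le1/(512Z)$.

Here $Q=O_n(\log m)$. Lemma 11, applied to $\mathcal E$, gives $R_p(m,n)\ge s^k/(8Q^{k^2})=m^{k-o(1)}$. $\blacksquare$

*Proof of Theorem 7.* In this proof, constants may depend on $p$ and $\varepsilon$. Put $\xi=m/(n\sqrt{\log m})$, and assume that $\xi$ is large. It is enough to prove the bound for $\log R_p$. Indeed, Lemma 1 loses only $n+1$, which is absorbed by decreasing $\varepsilon$. Theorem 8 covers the finitely many values $n<4/\varepsilon$, so assume $n\ge4/\varepsilon$.

*The random sample.* Put $\beta=\varepsilon/4$ and
$$k=\lfloor(1-\beta)n\rfloor\ge(1-\varepsilon/2)n,\qquad I=\Big[n-\frac{2\beta n}3,\ n-\frac{\beta n}3\Big].$$
We use only the labels $1,\dots,k$ and $n$. Each is at distance $\Theta(n)$ from every point of $I$.

Let $H$ be a positive integer, chosen below. Define
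$$\sigma_0(t)=H\sum_{j\le k}(t-j)^\theta-b\,(n-t)^\theta,$$
where the real number $b$ makes $\sigma_0$ vanish at the midpoint of $I$. Then $b=\Theta(Hn)$, and $\sigma_0'=\Theta(Hn^\theta)$ throughout $I$. At the two endpoints, $\sigma_0$ has opposite signs and absolute value $\Theta(Hn^{\theta+1})$.

For a small constant $\eta\in(0,1)$, draw $a$ uniformly from the integers in $[b,b+\eta Hn]$, independently of $g$. Let
$$\Psi(t)=H\sum_{j\le k}(t-j)^\theta-a\,(n-t)^\theta,\qquad\sigma=\tfrac67\sigma_0 .$$
On the event $\mathcal E=\{\|g\|_\infty\le H\}$, the function $F=\Psi+\Phi_g$ is (1) for the multiset with $H+g_j$ copies of each $j\le k$ and $a$ copies of $n$. This multiset has at most $C_1Hn$ elements, for a constant $C_1$. Choose
$$H=\Big\lfloor\frac m{C_1n}\Big\rfloor,\qquad s=\frac H{C_2\sqrt{\log m}}=\Theta(\xi),$$
where $C_2$ is large in terms of $\eta$. By (4), $\mathbb P(\mathcal E^c)\le2ke^{-\pi H^2/s^2}\le1/8$.

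*Condition (a).* On $I$ we have $k/t\le1-\beta/3$. By the two parts of Lemma 12, condition (a) holds with an integer $Z$ satisfying
$$Z\le k\qquad\text{and}\qquad Z=O\big(\sqrt{k\log(ks)}\,\log(2k)+\log(ks)\big).\tag{8}$$

*Condition (b).* If $\|g\|_1\le\eta Hn$, then throughout $I$
$$|F-\sigma_0|=O(\eta Hn^{\theta+1}),\qquad|F'-\sigma_0'|=O(\eta Hn^\theta),$$
with constants independent of $\eta$. For small $\eta$, the function $F$ therefore changes sign on $I$ and satisfies $6/7\le F'/\sigma_0'\le8/7$. So it is regular. Applying (4) to each of the $2^k$ sign vectors gives, for large $C_2$,
$$\mathbb P(\|g\|_1>\eta Hn)\le\big(2e^{-\pi\eta^2H^2/s^2}\big)^k\le(2s)^{-k}\le1/V .$$

*Condition (c).* Given $g$ and $t$, at most one value of $a$ makes $F(t)=0$. The number of possible values of $a$ is at least $\eta Hn-1\ge512n\ge512Z$, since $H$ is large.

*The count.* We have $Q=O(k^2\log s)$. If $\log s\le\sqrt k$, the second bound in (8) gives
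$$Z\log Q=O(k^{3/4}\log^2(2k))=O(k).$$
Otherwise $k<\log^2s$, and the first bound gives $Z\log Q=O(k\log\log s)$. In either case Lemma 11, applied to $\mathcal E$, yields
$$\log R_p(m,n)\ge k\log s-O(k\log\log s)\ge(1-\varepsilon/2)\,n\log\xi-O(n\log\log\xi).$$
For large $\xi$ this is at least $(1-\varepsilon)\,n\log\xi$. $\blacksquare$

## 5 Open Problems

The factor $\sqrt{\log m}$ in Theorem 7 is the cost of keeping every Gaussian multiplicity nonnegative. A distribution of bounded support would avoid this cost, but inequality (5) would no longer be available.

**Open Problem: A linear lower bound at logarithmic precision.** Is $K_p(m,m)=\Omega(m)$ for every non-integer $p>1$?

For integer exponents, Theorem 3 is optimal in $m$ for a fixed class, but its dependence on the dimension is weaker than that of Theorem 5.

**Open Problem: Linear dependence on the pseudo-dimension.** For integer $p\ge2$, does every class of pseudo-dimension $d$ satisfy $K_p(\mathcal F;m,n)=O(d\log(mn))$?

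## Appendix A: Auxiliary Proofs

**Fitting intervals.**

*Proof of Lemma 4.* Let $W_f=\{x\in X:f(x)\notin I_x\}$. This is the union of the set where $f$ is too large and the set where it is too small. Each of these ranges over a family of VC dimension at most $d$. So the family $\{W_f\}$ has VC dimension $O(d)$.

By the $\varepsilon$-net theorem [9], for each distribution on $X$ there is a set $T$ of size at most $\ell=O(d)$ that meets every $W_f$ of mass greater than $1/3$. Since $W_{f_T}$ misses $T$, its mass is at most $1/3$. The minimax theorem now gives a distribution on sets $T$ of size at most $\ell$ such that
$$\mathbb P_T(x\in W_{f_T})\le1/3\quad\text{for every }x\in X.$$

Draw $T_1,\dots,T_N$ independently from this distribution. We want every $x$ to lie in fewer than half of the sets $W_{f_{T_i}}$. By Hoeffding's inequality and a union bound, this has positive probability for some $N=O(\log m)$. The dual of the family $\{W_f\}$ has VC dimension $2^{O(d)}$ [1], so by uniform convergence [14] it also has positive probability for some $N=2^{O(d)}$. When more than half of the values lie in $I_x$, so does their median. $\blacksquare$

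**Gaussian inequalities.**

*Proof of Lemma 10, following [13].* For $z\in\mathbb Z^k$, define a vector $h(z)$, indexed by the cosets $c\in M/2M$, by
$$h_c(z)=\sum_{a\in c}\gamma(a+z)^{1/2}.$$
The map $(a,b)\mapsto(a+b,a-b)$ is a bijection from $M^2$ onto the pairs in $M^2$ that are congruent modulo $2M$. The parallelogram law therefore gives
$$\gamma(M+x)\,\gamma(M+y)=\langle h(x+y),h(x-y)\rangle .$$
Taking $y=0$ shows that $\|h(z)\|_2^2=\gamma(M+z)\gamma(M)$. Hence
$$2\gamma(M+x)\,\gamma(M+y)\le\gamma(M)\big(\gamma(M+x+y)+\gamma(M+x-y)\big).$$
Summing over representatives $y$ of $L/M$ gives $\gamma(M+x)\gamma(L)\le\gamma(M)\gamma(L+x)$, which is (5).

For (6), let $x$ range over representatives of $M'/(M\cap M')$. The cosets $M+x$ are disjoint subsets of $L$. Applying (5) to $M\cap M'\subseteq M$ gives
$$\frac{\gamma(M')}{\gamma(M\cap M')}=\sum_x\frac{\gamma((M\cap M')+x)}{\gamma(M\cap M')}\le\sum_x\frac{\gamma(M+x)}{\gamma(M)}\le\frac{\gamma(L)}{\gamma(M)}.\qquad\blacksquare$$

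**Zeros of sums of powers.**

*Proof of Lemma 12(1).* This is the classical argument by Rolle's theorem. On the given interval, the functions $l_j(t)=|t-j|$ are positive, affine and pairwise non-proportional, and $\phi(t-j)=\pm l_j^\theta$.

We show by induction on $k$ that a nontrivial real combination $\sum_{j\le k}c_jl_j^\alpha$ has at most $k-1$ zeros, for every real $\alpha\notin\{0,\dots,k-2\}$. This is clear if $k=1$ or $c_1=\dots=c_{k-1}=0$. Otherwise, divide by $l_k^\alpha$ and differentiate. The result is
$$\alpha\,l_k^{-\alpha-1}\sum_{j<k}c_j\,(l_j'l_k-l_jl_k')\,l_j^{\alpha-1}.$$
Each $l_j'l_k-l_jl_k'$ is a nonzero constant, $\alpha\ne0$, and $\alpha-1\notin\{0,\dots,k-3\}$. By induction, this derivative has at most $k-2$ zeros. Rolle's theorem completes the step. $\blacksquare$

For the second part we use the following result.

**Theorem 13 (Borwein, Erdélyi and Kós [5]).** *There is an absolute constant $c$ such that every polynomial $\sum_{j=0}^ka_jx^j$ with $|a_j|\le1$ and $a_0\ne0$ vanishes at $1$ to order at most $c\sqrt{k(1-\ln|a_0|)}$.*

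*Proof of Lemma 12(2).* For $t>k$ we have $\Phi_w(t)=t^\theta E(k/t)$, where
$$E(z)=\sum_{j=1}^kw_j\Big(1-\frac{jz}k\Big)^\theta=\sum_{i\ge0}\binom\theta i\Big(-\frac zk\Big)^iM_i,\qquad M_i=\sum_{j=1}^kw_jj^i\in\mathbb Z.$$
The function $E$ is analytic in the open unit disc, where $|E|\le2^\theta kA$.

Let $r$ be the least index with $M_r\ne0$. It equals the order of vanishing of $\sum_jw_jx^j$ at $x=1$. Divide this polynomial by $A$ and by its lowest power of $x$. Theorem 13 then gives $r=O(\sqrt{k\log(2A)})$.

Since $\theta$ is not an integer, there is $c_\theta\in(0,1)$ such that $|\theta-i|/(i+1)\ge c_\theta$ for all integers $i\ge0$. So the value of $E(z)/z^r$ at the origin has modulus at least $(c_\theta/k)^r$. By the maximum principle, $E(z)/z^r$ is still bounded by $2^\theta kA$ in the disc.

If this function has $N$ zeros in $|z|\le1-\beta$, Jensen's formula gives
$$(c_\theta/k)^r\le2^\theta kA\,(1-\beta)^N .$$
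Hence $N=O(r\log(2k)+\log(2kA))$. Every zero $t\ge k/(1-\beta)$ of $\Phi_w$ gives such a zero $z=k/t$, which proves the bound. $\blacksquare$
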